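\documentclass[a4paper]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newcommand{\E}{{\rm E}}
\newcommand{\R}{\mathbb R}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}
\begin{frontmatter}

\title{The optimal basis and the optimal value of random linear programs with a typical
right-hand side, and application to random networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study linear programs with an arbitrary constraint matrix $A$ of rank $m$, independent
random costs, and a right-hand side drawn from a law conjugate to the costs. When the costs
are Weibull with shape $2$ and the variables may take both signs, this law is Gaussian and the
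program is exactly solvable for every $A$: the optimal basis is determinantal, and the costs
paid on its $m$ variables are independent standard exponentials. On any connected graph, this
gives a random minimum cost flow which is carried by a uniform spanning tree and has a Gamma
distributed cost. For exponential costs, we prove that the diagonal program has the
stochastically smallest optimal value. The upper bound of Dyer, Frieze and McDiarmid is
therefore tight within a factor $2+o(1)$ for every matrix and most right-hand sides, and $2$
is best possible. For general costs with increasing failure rate, the expected optimal value
lies between two absolute multiples of $m$.
\end{abstract}

\end{frontmatter}

\section{Introduction and motivations}
The law of the solution of a linear program with random costs is known for very few constraint
matrices. In this section, we explain how the picture changes when the right-hand side is
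typical instead of prescribed.

\subsection{Problem statement}
Let $A\in\R^{m\times n}$ have rank $m$ and columns $a_1,\ldots,a_n$, let $c_1,\ldots,c_n$ be
independent nonnegative costs, and set
\begin{equation}\label{lp}
z(b)=\min\{c^tx \;:\; Ax=b,\ x\ge0\},\qquad f(b)=\E[z(b)].
\end{equation}
Chr\'etien and Corset \cite{CC} met this program in the inspection of aging systems, where the
costs are Weibull with shape parameters in $[1,2]$. They looked for a lower bound on $f(b)$ to
complement the upper bound of Dyer, Frieze and McDiarmid (DFM) \cite{DFM}. Their bound is a sum
over bases $B$, weighted by the probability $p_B$ that $B$ is optimal, and these probabilities
have to be estimated in turn. Can the $p_B$ ever be computed for a general matrix? Can the DFM
inequality be reversed?

For a prescribed $b$, the DFM bound may be too large by a factor of order $m/\log m$ (see
Section \ref{dfmsec}). We ask both questions for a \emph{typical} $b$, while the matrix remains
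deterministic and arbitrary.

\subsection{Typical right-hand sides}
Let $\Lambda_i(s)=-\log P(c_i>s)$. Unless stated otherwise, the costs have \emph{increasing
failure rate} (IFR), by which we mean that $\Lambda_i$ is finite and convex on $\R$ and vanishes
on $(-\infty,0]$. This covers the laws $Weib(\eta_i,\gamma_i)$ with $\gamma_i\ge1$, for which
$\Lambda_i(s)=(s_+/\eta_i)^{\gamma_i}$. A vector $y\in\R^m$ is feasible for the dual of
\eqref{lp} with probability $e^{-H(y)}$, where
$$H(y)=\sum_{i=1}^n\Lambda_i(a_i^ty).$$

\begin{defi}
Let $H^*(b)=\sup_y\,(b^ty-H(y))$ and $N=\int e^{-H^*}$. The right-hand side is called typical
if it is independent of $c$ and has density $e^{-H^*}/N$.
\end{defi}

This notion is preserved by row operations and by changes of units for the variables. For
exponential costs with means $\mu_i$, the function $H$ is the support function of the zonotope
\begin{equation}\label{zono}
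Z=\{Ax\;:\;0\le x_i\le1/\mu_i\},
\end{equation}
so a typical $b$ is uniform on $Z$. For shape $2$, with variables of both signs, a typical $b$
is Gaussian. Write $z=z(b)$ for a typical $b$. The following statements hold for every matrix.
\begin{itemize}
\item For shape $2$, with variables of both signs, $p_B$ is proportional to
$\det(A_B)^2/\prod_{i\in B}\eta_i^2$. The value $z$ has the ${\rm Gamma}(m,1)$ law and is
independent of the optimal basis (Theorem \ref{exact}). This is our main result.
\item For shape $1$, we have $m/2\le\E[z]\le m$. The lower bound comes from a sharp stochastic
comparison, and the upper bound is the DFM inequality (Theorem \ref{sharp}).
\item For all IFR costs, $m/1400\le\E[z]\le2m$ (Theorem \ref{general}).
\end{itemize}

Section 2 recalls earlier work and treats IFR costs. Section 3 contains the exact and the sharp
results for Weibull costs, and it does not depend on Section \ref{ifrsec}. Section 4 applies
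them to networks.

\section{Random linear programs}
Zero columns affect neither $z$ nor $H$ and are discarded. A basis is a set $B$ of $m$ indices
such that the submatrix $A_B$ is invertible. We call $b$ \emph{generic} if it is not in the span
of $m-1$ columns.

The function $H^*$ is convex and nonnegative, with $H^*(0)=0$. We have $N<\infty$ because
$H^*(b)\ge|b|-\max_{|y|\le1}H(y)$. We have $N>0$ because $\Lambda_i(s)\ge\varepsilon s_+-C$ for
some $\varepsilon,C>0$, so that $H^*$ is bounded on $A[0,\varepsilon]^n$. By Farkas' lemma,
$H^*=+\infty$ outside $A\R_+^n$. Hence a typical $b$ is almost surely feasible and generic.

\subsection{Earlier work and the DFM bound}\label{dfmsec}
Exact expectations are known for exponential costs in the assignment problem \cite{LW,NPS} and
in related programs on complete graphs \cite{Was}. Programs with a random matrix have been
analyzed asymptotically, see \cite{BOT}. On general graphs with exponential lengths, Lyons,
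Pemantle and Peres \cite{LPP} bound the expected shortest path from below by an effective
resistance. For Weibull costs, the dual feasible region of \eqref{lp} is the zero cell of a
Poisson hyperplane process, and \eqref{zono} plays the role of the associated zonoid \cite{SW}.

The closest result on the law of the optimal basis concerns programs with deterministic costs
and the additional constraints $x_i\le1$. By a tiling used by Dyer and Frieze \cite{DF}, a
uniform right-hand side then selects $B$ with probability proportional to $|\det A_B|$. Gautier,
Bardenet and Valko \cite{GBV} build on this a Markov chain, with linear programs to solve at each
step, which converges to the determinantal law proportional to $\det(A_B)^2$. In Theorem
\ref{exact}, a single program produces that law exactly. We know of no earlier model in which the
optimal value under independent costs has an explicit law for every matrix, and of no converse to
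the following inequality that loses only a constant factor.

\begin{thm}{\rm(\cite{DFM})}
For independent exponential costs with means $\mu_i$,
$$f(b)\le{\rm DFM}(b):=\min_{x\ge0,\ Ax=b}\ \max_{|S|=m}\ \sum_{i\in S}\mu_ix_i .$$
\end{thm}

In particular, $f\le{\rm DFM}\le m$ on $Z$. No constant factor converse holds for all $b$.
Indeed, consider the shortest path between two nodes of the complete graph on $m+1$ nodes, with
$\mu_i=1$. Then $f(b)\sim(\log m)/m$ \cite{Jan}, whereas taking for $S$ the arcs which leave the
source gives ${\rm DFM}(b)\ge1$.

We will use the optimality conditions in the following standard form.

\begin{lem}\label{opt}
Let $b$ be feasible and generic, and put $y_B=(A_B^t)^{-1}c_B$. Almost surely, exactly one basis
satisfies
$$A_B^{-1}b>0\qquad\text{and}\qquad c_j>a_j^ty_B\ \text{ for all }j\notin B .$$
It is the support of the unique optimal solution, and $z(b)=b^ty_B$.
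\end{lem}
{\bf Proof}. The simplex algorithm provides a basis satisfying the weak inequalities. They are
almost surely strict, since $b$ is generic and $c_j$ is atomless and independent of $c_B$. Any
basis satisfying the strict inequalities supports an optimal solution and excludes all other
optimal solutions. \hfill$\Box$

\medskip
We denote this basis by $B^*$ and put $y^*=y_{B^*}$.

\subsection{Costs with increasing failure rate}\label{ifrsec}
We need three volume inequalities. If $D\subset\R^m$ is a convex body containing $0$, and $K$ is
an origin-symmetric convex body with polar $K^\circ$, then
\begin{equation}\label{vols}
\vol({\rm conv}(D\cup-D))\le2^m\vol(D),\qquad
\frac{\pi^m}{m!}\le\vol(K)\vol(K^\circ)\le\frac{(2\pi)^m}{m!}.
\end{equation}
The first is due to Rogers and Shephard \cite{RS}. The second is Kuperberg's form \cite{Kup} of
the Bourgain--Milman inequality. The third follows from the Blaschke--Santal\'o inequality
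\cite{Sch} and $m!\le2^m\Gamma(1+m/2)^2$.

\begin{thm}\label{general}
Assume that the costs are IFR and that $b$ is typical.

a. Almost surely, $f(b)\le m+H^*(b)$. Moreover, $\E[z]\le2m$.

b. For all $\varepsilon>0$, $P(f(b)\le\varepsilon m)\le(700\,\varepsilon)^m$. Moreover,
$\E[z]\ge m/1400$.
\end{thm}
{\bf Proof}. a. This is a variant of the DFM argument. Fix $b$ and all costs except $c_i$. Let
$B'$ be the optimal basis of the program deprived of column $i$, and put $\theta=a_i^ty_{B'}$.
Put $\theta=+\infty$ if that program is infeasible. By Lemma \ref{opt}, $B^*=B'$ if $c_i>\theta$,
and $i\in B^*$ if $c_i<\theta$. Thus $a_i^ty^*=\min(c_i,\theta)$. Since $\Lambda_i(c_i)$ is
standard exponential,
$$\E[\Lambda_i(\min(c_i,\theta))]=1-e^{-\Lambda_i(\theta)}=P(c_i<\theta).$$
Averaging over the other costs and summing over $i$ gives
$\E[H(y^*)\mid b]=\sum_iP(i\in B^*\mid b)=m$. The first claim follows from
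$b^ty^*\le H(y^*)+H^*(b)$.

For $0<\lambda<1$, we have $H^*(\lambda b)\le\lambda H^*(b)$, whence
$\E[e^{(1-\lambda)H^*(b)}]\le\lambda^{-m}$. Jensen's inequality and $\lambda\to1$ give
$\E[H^*(b)]\le m$.

\smallskip
b. We first find a large set on which $H$ is small. The convex body $D=\{H^*\le m\}$ contains
$0$ and has volume at most $e^mN$. Let $M=\frac m{11}\,({\rm conv}(D\cup-D))^\circ$. By
\eqref{vols},
\begin{equation}\label{volM}
\vol(M)\ge\frac1{m!\,N}\Big(\frac{\pi m}{22e}\Big)^m.
\end{equation}
Let $y\in11M$. Then $|b^ty|\le m$ for $b\in D$. If $m<H^*(b)<\infty$, then $mb/H^*(b)\in D$, so
$|b^ty|\le H^*(b)$. Hence $H(\pm y)=H^{**}(\pm y)\le m$, and convexity gives
\begin{equation}\label{small}
\sum_i\Lambda_i(|a_i^ty|)=H(y)+H(-y)\le\frac{2m}{11}\qquad\text{for }y\in M .
\end{equation}

Next we show that $K=\{y:|a_i^ty|\le c_i\text{ for all }i\}$ is large, using the entropy method
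of discrepancy theory \cite{Spe}. Let $Y$ be uniform on $M$ and independent of $c$, and let
$q_i(s)=P(|a_i^tY|>s)$. The density of $a_i^tY$ is even and log-concave. So $q_i$ is both convex
and log-concave on $\R_+$, with $q_i(0)=1$ and $q_i(s)<1$ for $s>0$.

Fix $c$, and let $\xi_i$ be the integer nearest to $a_i^tY/(4c_i)$. Let $S_i$ be its Shannon
entropy, and put $r=q_i(c_i)$. By log-concavity, $P(|\xi_i|\ge k)\le r^{4k-2}$ for $k\ge1$, so
$\E|\xi_i|\le r^2/(1-r^4)$. If $r=0$, then $S_i=0$. Otherwise, Gibbs' inequality against the law
$\frac{1-r}{1+r}r^{|k|}$ on $\mathbb Z$, together with $r\log(1/r)\le(1-r^2)/2$, gives
$$S_i\le\frac{r^2\log(1/r)}{1-r^4}+\log\frac{1+r}{1-r}\le\frac32r+\log\frac1{1-r}.$$
Define $s_i$ by $q_i(s_i)=1/2$. If $c_i\ge s_i$, then $r\le1/2$ and $-\log(1-r)\le2r$. If
$c_i<s_i$, then $\log2\le2r$, and $1-r\ge c_i/(2s_i)$ by convexity. In all cases,
$$S_i\le\tfrac72\,q_i(c_i)+\log_+(s_i/c_i).$$
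We now average over $c$. Since $P(c_i\le s)\le\Lambda_i(s)$ and $\Lambda_i(s)/s$ is
nondecreasing, we have $\E[q_i(c_i)]\le\E[\Lambda_i(|a_i^tY|)]$ and
$$\E[\log_+(s_i/c_i)]=\int_0^{s_i}P(c_i\le s)\frac{ds}s\le\Lambda_i(s_i)
\le2\,\E[\Lambda_i(|a_i^tY|)].$$
By \eqref{small}, the sum $S=\sum_iS_i$ satisfies $\E[S]\le m$.

Given $c$, the vector $(\xi_i)$ has entropy at most $S$, so it takes some value with probability
at least $e^{-S}$. This value defines a convex set $Q\subset M$ with $\vol(Q)\ge e^{-S}\vol(M)$
and $Q-Q\subset4K$. By the Brunn--Minkowski inequality, $\vol(K)\ge2^{-m}e^{-S}\vol(M)$. Weak
duality gives $z(b)\ge\max_{y\in K}b^ty$. Therefore, by \eqref{vols} and \eqref{volM},
$$\int e^{-z(b)}db\le m!\vol(K^\circ)\le e^S\,m!\,N\,(88e/m)^m .$$
Multiply by $e^{-S}$ and average over $c$. Jensen's inequality gives
$\E[e^{-z(b)-S}]\ge e^{-f(b)-m}$. Since $f$ is positively homogeneous, we obtain
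$$m!\vol\{f\le1\}=\int e^{-f}\le m!\,N\,(88e^2/m)^m .$$
The density of $b$ is at most $1/N$ and $88e^2<700$, which proves the first claim. Integrating it
gives $\E[z]\ge\frac m{m+1}\cdot\frac m{700}$. \hfill$\Box$

\section{Weibull costs}

\subsection{Shape two: the exact law}
In this subsection the variables may take both signs:
\begin{equation}\label{two}
z=\min\Big\{\sum_{i=1}^n\big(c_i^+(x_i)_++c_i^-(-x_i)_+\big)\;:\;x\in\R^n,\ Ax=b\Big\}.
\end{equation}
The pairs $(c_i^+,c_i^-)$ are independent, and both members of a pair have the Rayleigh law
$Weib(\eta_i,2)$. The two members may be independent, or they may be equal, in which case the
objective is $\sum_ic_i|x_i|$. Put
$$w_i=2/\eta_i^2,\qquad w_B=\prod_{i\in B}w_i,\qquad L=\sum_{i=1}^nw_ia_ia_i^t .$$
Program \eqref{two} is \eqref{lp} for the matrix $[A\mid-A]$, and Lemma \ref{opt} holds in both
cases. Also in both cases, $y$ is dual feasible with probability $e^{-y^tLy/2}$, so a typical $b$
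has law $\mathcal N(0,L)$.

Let $B^*\subset\{1,\ldots,n\}$ be the support of the optimal solution and let $y^*$ be the
optimal dual vector. Let $\tau\in(0,\infty)^m$ list the nonzero terms of the optimal sum in
\eqref{two}, in increasing order of their indices.

We need a multivariate form of Boole's identity, due to Aomoto and Forrester \cite{AF}. The same
system of equations appears in the recent proofs of the polarization and Gaussian product
inequalities \cite{MO,OG}; see also \cite{MO2} for interpolation on its solutions. We include a
short proof for completeness and claim no novelty for it. Products and quotients of vectors are
taken coordinatewise.

\begin{lem}\label{boole}
Let $G$ be a symmetric positive definite $m\times m$ matrix and let $\tau\in(0,\infty)^m$. Then
$\Phi(u)=u-G(\tau/u)$ preserves Lebesgue measure on $\R^m$.
\end{lem}
{\bf Proof}. Let $Q=G^{-1}$ and fix $v\in\R^m$. The solutions of $\Phi(u)=v$ are the critical
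points of
$$\tfrac12(u-v)^tQ(u-v)-\sum_i\tau_i\log|u_i| .$$
On each open orthant, this function is strictly convex and tends to $+\infty$ at the boundary and
at infinity. So there is exactly one solution $u^\sigma$ for each sign vector
$\sigma\in\{+,-\}^m$. The Jacobian of $\Phi$ is
$$J(u)=\det\big(Q+\diag(\tau/u^2)\big)/\det Q>0 .$$
Thus $\Phi$ maps each orthant diffeomorphically onto $\R^m$, and we must show that
$\sum_\sigma1/J(u^\sigma)=1$.

Put $x^\sigma=\tau/u^\sigma=Q(u^\sigma-v)$ and
$$P_\sigma(u)=\det\big(\diag(u)\,Q+\diag(x^\sigma)\big)/\det Q .$$
This polynomial has degree at most one in each variable, and its coefficient of $u_1\cdots u_m$
is $1$. Moreover, $P_\sigma(u^\sigma)=J(u^\sigma)\prod_iu_i^\sigma\ne0$. For $\rho\ne\sigma$,
$$\big(\diag(u^\rho)\,Q+\diag(x^\sigma)\big)(u^\rho-u^\sigma)
=u^\rho(x^\rho-x^\sigma)+x^\sigma(u^\rho-u^\sigma)=\tau-\tau=0,$$
so $P_\sigma(u^\rho)=0$. Hence the $P_\sigma$ form a basis of the $2^m$-dimensional space of
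polynomials of degree at most one in each variable. Evaluation at the points $u^\sigma$ shows
that
$$u_1\cdots u_m=\sum_\sigma P_\sigma(u)/J(u^\sigma).$$
Comparing the coefficients of $u_1\cdots u_m$ ends the proof. \hfill$\Box$

\begin{thm}\label{exact}
Consider program \eqref{two}, where $b\sim\mathcal N(0,L)$ is independent of the costs. Then
$B^*$, $\tau$ and $y^*-L^{-1}b$ are independent, and their laws are as follows.

a. For every basis $B$,
$$p_B=P(B^*=B)=\frac{w_B\det(A_B)^2}{\det L}.$$

b. The coordinates of $\tau$ are independent standard exponential variables. In particular,
$z\sim{\rm Gamma}(m,1)$, whatever $A$ and the $\eta_i$ may be.

c. $y^*-L^{-1}b\sim\mathcal N(0,L^{-1})$.
\end{thm}
{\bf Proof}. Let $\varphi_\Sigma$ denote the density of $\mathcal N(0,\Sigma)$. Fix a basis $B$
and signs $\sigma\in\{+,-\}^B$, and put
$$u=(\sigma_ic_i^{\sigma_i})_{i\in B},\qquad y=(A_B^t)^{-1}u,\qquad x=A_B^{-1}b .$$
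Up to a null event, the optimal solution has support $B$ and signs $\sigma$ exactly when
$$u_ix_i>0\quad(i\in B)\qquad\text{and}\qquad-c_j^-<a_j^ty<c_j^+\quad(j\notin B).$$
In that case $y^*=y$ and $\tau=ux$. For each $j\notin B$, at most one of the two inequalities can
fail, according to the sign of $a_j^ty$. So, given $(u,x)$, the second group of conditions has
probability $\prod_{j\notin B}e^{-w_j(a_j^ty)^2/2}$.

The variables $u_i=a_i^ty$, $i\in B$, are independent, with densities $w_i|u_i|e^{-w_iu_i^2/2}$
on their half-lines. The vector $x$ is independent of them and has density
$|\det A_B|\varphi_L(A_Bx)$. Different $\sigma$ correspond to different orthants for $u$.
Consequently, on the event $\{B^*=B\}$, the optimal pair $(u,x)$ has the sub-probability density
$$w_B\,|\det A_B|\,\Big(\prod_{i\in B}|u_i|\Big)\,e^{-y^tLy/2}\,\varphi_L(A_Bx)
\qquad\text{on }\{ux>0\}.$$
We pass to the variables $(y,\tau)\in\R^m\times(0,\infty)^m$. We have
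$du\,dx=|\det A_B|\prod_i|u_i|^{-1}dy\,d\tau$, so the factors $|u_i|$ cancel and the density
becomes
$$w_B\det(A_B)^2\,e^{-y^tLy/2}\,\varphi_L(b),\qquad\text{where }b=A_B\big(\tau/A_B^ty\big).$$
Put $v=y-L^{-1}b$. Since $b^ty=\sum_i\tau_i$, we have
$y^tLy+b^tL^{-1}b=v^tLv+2\sum_i\tau_i$. The density of $(y,\tau)$ is therefore
\begin{equation}\label{prod}
\frac{w_B\det(A_B)^2}{\det L}\cdot e^{-\sum_i\tau_i}\cdot\varphi_{L^{-1}}(v).
\end{equation}
Finally, $A_B^tv=u-G(\tau/u)$, where $G=A_B^tL^{-1}A_B$ is positive definite. So, for fixed
$\tau$, the map $y\mapsto v$ is linearly conjugate to the map of Lemma \ref{boole}, and it
preserves Lebesgue measure. Hence \eqref{prod} is also the density of $(v,\tau)$ on
$\{B^*=B\}$. It is the product of the three announced laws. \hfill$\Box$

\subsection{Shape one: a sharp converse to the DFM bound}
We return to program \eqref{lp}. Let $U_k$ be uniform on $[0,1]$ and let $\mathcal E$ and
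$\mathcal E_k$ be standard exponential, all these variables being independent. Put
$$T_m=\sum_{k=1}^mU_k\mathcal E_k,\qquad V_m=\sum_{k=1}^mU_k .$$
For exponential costs and a diagonal matrix, $T_m$ and $V_m$ have the laws of $z$ and $f(b)$.
Part b below assumes only the aging condition of \cite{CC} with $\beta=1$, namely
\begin{equation}\label{nbue}
\E[c_i\mid c_i\ge h]\le\E[c_i]+h\qquad\text{for all }h\ge0\text{ with }P(c_i\ge h)>0 .
\end{equation}

\begin{thm}\label{sharp}
Let the costs be independent and nonnegative with means $\mu_i\in(0,\infty)$. Let $b$ be uniform
on the zonotope \eqref{zono} and independent of the costs.

a. If the costs are exponential, then $P(z(b)\le s)\le P(T_m\le s)$ for all $s$.

b. If the costs satisfy \eqref{nbue}, then $\E[\phi(f(b))]\le\E[\phi(V_m)]$ for every convex
nonincreasing $\phi:\R\to\R$. In particular, for all $\varepsilon>0$,
$$\E[z(b)]\ge\frac m2\qquad\text{and}\qquad
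P\big(f(b)\le(\tfrac12-\varepsilon)m\big)\le e^{-6\varepsilon^2m}.$$

Both comparisons are equalities when $A$ is square.
\end{thm}
{\bf Proof}. Dividing $a_i$ and $c_i$ by $\mu_i$, we may assume that $\mu_i=1$. We first prove
both parts for exponential costs, by induction on $m$. The case $m=0$, where the value is $0$, is
trivial. Induction by projection along the generators of a zonotope is borrowed from the proof of
Reisner's inequality in \cite{GMR}.

\emph{Reduction to the boundary.} Let $\nu$ be the outer unit normal at a point $p$ of a facet of
$Z$. Then $p^t\nu=\sum_i(a_i^t\nu)_+$. Since $0\in Z$, we can write $b=Rp$, where $R$ has density
$mr^{m-1}$ on $[0,1]$ and $p\in\partial Z$ is independent of $R$, with density
$p^t\nu/(m\vol Z)$ with respect to surface measure. Given $p$, and independently of $c$, draw an
index $I$ with probabilities
$$\pi_i=(a_i^t\nu)_+/p^t\nu .$$
The pair $(I,p)$ then has density proportional to $(a_i^t\nu)_+$. Let $\Pi_i$ be the orthogonal
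projection onto $a_i^\perp$. It maps the union of the facets with $a_i^t\nu>0$ bijectively onto
$\Pi_iZ$, with Jacobian $a_i^t\nu/|a_i|$. So, given $I=i$, the point $\Pi_ip$ is uniform on
$\Pi_iZ$, which is the zonotope of $\Pi_iA$. The induction hypothesis therefore applies,
conditionally on $I=i$, to
$$z_i(p)=\min\{c^tx\;:\;\Pi_iAx=\Pi_ip,\ x\ge0\},\qquad f_i(p)=\E[z_i(p)\mid p].$$

\emph{The gain due to one projection.} Fix $p$, and let $x^*$ be a measurable choice of optimal
solution for $z(p)$. Let $\psi$ be nonincreasing and $C^1$, with bounded derivative. Given the
other costs, $z(p)=g(c_i)$, where $g$ is concave and piecewise linear on $\R_+$. We have
$g'(c_i)=x_i^*$ almost surely. We also have $g(0)\ge z_i(p)$, because a feasible $x$ remains
feasible for the projected program when $x_i$ is replaced by $0$. Integration by parts against
the exponential density gives
$$\E[\psi(z(p))-\psi'(z(p))\,x_i^*]=\E[\psi(g(0))]\le\E[\psi(z_i(p))].$$
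Now $\sum_i\pi_ix_i^*\ge(Ax^*)^t\nu/p^t\nu=1$ and $-\psi'\ge0$. Hence
\begin{equation}\label{key}
\E[(\psi-\psi')(z(p))]\le\sum_i\pi_i\,\E[\psi(z_i(p))].
\end{equation}

\emph{Part a.} Let $\phi$ be bounded, continuous and nonincreasing, and take
$\psi(s)=\E[\phi(s+\mathcal E)]$. Then $\psi-\psi'=\phi$. Averaging \eqref{key} over $p$ and
using the induction hypothesis, we obtain
$$\E[\phi(z(p))]\le\E[\psi(T_{m-1})]=\E[\phi(T_{m-1}+\mathcal E)].$$
So $z(b)=Rz(p)$ stochastically dominates $R(T_{m-1}+\mathcal E)$. This last variable has the law
of $T_m$. Indeed, $\max_kU_k$ has the law of $R$, and given this maximum, the ratios of the other
$U_k$ to it are independent and uniform.

\emph{Part b.} Taking $\psi(s)=-s$ in \eqref{key} gives $f(p)\ge1+\sum_i\pi_if_i(p)$. For $\phi$
convex and nonincreasing, Jensen's inequality and the induction hypothesis yield
$$\E[\phi(Rf(p))]\le\E[\phi(R(1+f_I(p)))]\le\E[\phi(R(1+V_{m-1}))]=\E[\phi(V_m)].$$
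This completes the induction.

Now assume only \eqref{nbue}. The function $k(h)=\E[(c_i-h)_+]$ satisfies $k(0)=1$ and $k\le-k'$
almost everywhere, so $k(h)\le e^{-h}$. This is the classical fact that $c_i$ is below the
exponential law in the convex order. Since $z(b)$ is concave in each cost, replacing the costs by
exponential ones can only decrease $f$, and the comparison follows. The tail bound follows from
Markov's inequality and $\E[e^{-\theta(U_1-1/2)}]\le e^{\theta^2/24}$, with
$\theta=12\varepsilon$. Finally, if $A$ is square, then $A^{-1}b$ is uniform on $[0,1]^m$ and
equality holds. \hfill$\Box$

\begin{prop}
For exponential costs and any matrix,
$$(\tfrac12-\varepsilon)\,{\rm DFM}(b)\le f(b)\le{\rm DFM}(b)$$
outside a fraction at most $e^{-6\varepsilon^2m}$ of the volume of $Z$. The constant $1/2$ cannot
be increased.
\end{prop}
{\bf Proof}. The first claim follows from Theorem \ref{sharp}.b, since ${\rm DFM}\le m$ on $Z$.
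For the second, let $A$ consist of $m$ copies of the identity matrix, with $\mu_i=m$. Then
$Z=[0,1]^m$ and $f(b)=\sum_kb_k$. Taking for $S$ the $m$ copies of one column shows that
${\rm DFM}(b)\ge m\max_kb_k$. So $f(b)/{\rm DFM}(b)$ tends to $1/2$ in probability as
$m\to\infty$. \hfill$\Box$

\subsection{Intermediate shapes}
When the shapes lie in $(1,2]$, the change of variables used for Theorem \ref{exact} also gives
an explicit confidence bound for program \eqref{lp}.

\begin{prop}\label{mid}
Let $c_i\sim Weib(\eta_i,\gamma_i)$ with $1<\gamma\le\gamma_i\le2$, and let $b$ be typical. Then
$$P(z\le s)\le\frac1{m!}\Big(\frac s{\gamma-1}\Big)^m\quad\text{for all }s\ge0,
\qquad\text{and}\qquad\E[z]\ge\frac{\gamma-1}e\,m .$$
\end{prop}
{\bf Proof}. The set $\{b:z(b)\le s\}$ is the union, over the dual feasible bases, of the
simplices $\{A_Bx:x\ge0,\ c_B^tx\le s\}$. Such a simplex has volume
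$s^m|\det A_B|/(m!\prod_{i\in B}c_i)$. We take expectations and substitute $c_B=A_B^ty$. For
$u>0$, we have $\Lambda_i'(u)/u\le\Lambda_i''(u)/(\gamma-1)$. Hence
$$N\,P(z\le s)\le\frac{s^m}{m!\,(\gamma-1)^m}
\int\sum_B\det(A_B)^2\prod_{i\in B}\Lambda_i''(a_i^ty)\;e^{-H(y)}dy .$$
By the Cauchy--Binet formula, the sum equals $\det\nabla^2H(y)$. Since $H$ is convex, $\nabla H$
is injective on the open set where all $a_i^ty$ are nonzero and this determinant is positive.
Moreover,
$$H^*(\nabla H(y))=\sum_i(\gamma_i-1)\Lambda_i(a_i^ty)\le H(y).$$
The substitution $b=\nabla H(y)$ therefore bounds the integral by $N$, which proves the first
claim. Integrating it gives $\E[z]\ge\frac m{m+1}(\gamma-1)(m!)^{1/m}$, and
$(m!)^{1/m}\ge(m+1)/e$. \hfill$\Box$

\medskip
For $\gamma=2$, Theorem \ref{exact}.b shows that the first bound is asymptotically attained as
$s\to0$.

\section{Application to random networks}
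Let $\mathcal G$ be a connected graph with $m+1$ nodes. Orient its edges, and let $A$ be its
incidence matrix with one row deleted. The bases are the spanning trees, and $\det A_B=\pm1$. The
vector $b$ prescribes supplies and demands, the deleted node absorbing the balance. The optimal
value is the least cost of carrying the supplies to the demands along shortest paths.

\subsection{Directed graphs}
Program \eqref{lp} respects the orientation, as required for the degradation graphs of \cite{CC}.
Here $Z$ is the set of demands which can be met when each arc $e$ has capacity $1/\mu_e$. Suppose
that the transition times satisfy \eqref{nbue} and that the demand is uniform on $Z$. By Theorem
\ref{sharp}, the expected optimal cost without capacities is then at least $m/2$, however many
alternative routes the graph offers. Trees, which offer none, attain this value.

\subsection{Undirected graphs}
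Give each edge a length $c_e\sim Weib(\eta_e,2)$, independently, and the conductance
$w_e=2/\eta_e^2$. Then $L$ is the reduced Laplacian of $\mathcal G$.

\begin{prop}
Send a flow $\sqrt{w_e}\,g_e$ through each edge, where the $g_e$ are standard Gaussian variables,
independent of each other and of the lengths. Let $x^*$ minimize $\sum_ec_e|x_e|$ among the flows
with the same net balance at every node.

a. The support of $x^*$ is a spanning tree, equal to $T$ with probability proportional to
$\prod_{e\in T}w_e$. For identically distributed lengths, it is a uniform spanning tree.

b. Given this tree, the costs $c_e|x_e^*|$ on its edges are independent standard exponentials.
For every edge, $\E[c_e|x_e^*|]=w_eR_e$, where $R_e$ is the effective resistance between the ends
of $e$.

c. For every set $F$ of edges, the probability that each $e\in F$ is a shortest path between its
ends is at least $\det\big(\sqrt{w_ew_{e'}}\,a_e^tL^{-1}a_{e'}\big)_{e,e'\in F}$.
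\end{prop}
{\bf Proof}. The vector $b=\sum_e\sqrt{w_e}\,g_ea_e$ has law $\mathcal N(0,L)$. So Theorem
\ref{exact} gives a and the first claim of b. By the transfer current theorem \cite{BP}, the
determinant in c is the probability that the tree contains $F$. It equals $w_eR_e$ when
$F=\{e\}$, which completes b. Finally, an edge carrying optimal flow is a shortest path between
its ends, since its flow could otherwise be rerouted at a lower cost. This gives c. \hfill$\Box$

\section{Conclusion and perspectives}
For a typical right-hand side and IFR costs, the rank of the matrix determines the expected
optimal value up to absolute constants. For exponential costs it does so within a factor $2$. For
Rayleigh costs and variables of both signs, it determines the whole law of the value, and the
probabilities $p_B$ are explicit.

Our estimates of the value concern typical demands, and they do not bound the length of the
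shortest path between two prescribed nodes. The constant in Theorem \ref{general}.b has not been
optimized. We do not know whether $\E[z]\ge m/2$ holds for a typical right-hand side under all
IFR costs.

\end{document}
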